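\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wf}{\mathrm{wf}}

\title{\LARGE \bf The Price of Equal Treatment in Human-Machine Coordination: Sharp Bounds for Stochastic Block Models under Contractive Logit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of humans and machines is most easily wired by a stochastic block model that treats all agents of a type alike. This paper asks how much coordination that restriction can cost. We consider a graphon stag hunt in which the stag is risk dominant and agents follow logit learning with heterogeneous rationality levels at most $\beta_M<4$. A network is measured by its gain in steady-state adoption over the empty network. We prove that the gain of any graphon is at most $\max\{1+\beta_M/8,\ 4/(2+\sqrt{4-\beta_M})\}$ times the gain of its average over the type blocks. This worst-case constant is best possible, even if the block model is optimized, and no such constant exists for $\beta_M>4$. A recent conjecture that these block models are optimal is therefore false, but by a factor of less than two. Under the same assumptions, linking pairs in decreasing order of their total rationality attains at least half of the optimal gain at every edge density, and one half cannot be improved. This guarantee extends to the stationary distribution of networks with $n$ agents, up to an additive error of order $1/n$.
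\end{abstract}

\section{Introduction}

Whether a group settles on an efficient joint action depends on who interacts with whom. The networked \emph{stag hunt} \cite{skyrms} is a standard model of this dependence, and logit learning \cite{blume} describes agents who play it imperfectly. In groups that mix humans and machines, different agents make errors at different rates, and experiments show that the placement of noisy agents affects the outcome \cite{shirado}.

Wang, Phi, and Vasconcelos \cite{wpv} formulated the resulting design problem over graphons: maximize the steady-state fraction of stag hunters at a given edge density. They proposed to search among stochastic block models (SBMs) whose blocks are the agent types, which we call \emph{type-aligned}, and gave a water-filling rule for the block weights. They supported the restriction with a symmetrization argument and left its global optimality as a conjecture. The restriction is attractive in practice, since it never gives one agent a better position than an identical peer. However, actions in the stag hunt are complements, and complementarity rewards concentrating links on a few agents. This raises a quantitative question: \emph{how much can a designer gain by treating identical agents differently?}

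The closest earlier results concern identical agents with linear responses \cite{bcz}. Belhaj et al.\ \cite{bbd} showed that efficient networks are then nested split graphs, and Sun et al.\ \cite{szz} extended this to general walk-based objectives and to sequential design. For walks of length two, Ahlswede and Katona \cite{ak} proved that a quasi-star or a quasi-clique is extremal. These results describe the shape of an optimum and do not bound the loss from equal treatment. Another line of work compares a graphon or block model with a \emph{typical} network sampled from it \cite{po,apss,dasaratha}, whereas our question concerns the \emph{best} network with the same block densities. Regular graphs play a central role for a different objective, the stationary probability of exact consensus at a common rationality \cite{wav}. We know of no earlier constant-factor guarantee for the problem of \cite{wpv}.

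Here, we answer the question in the regime of \cite{wpv}, where the stag is risk dominant and all rationality levels are at most $\beta_M<4$. In terms of the gain over the empty network, the worst-case price of equal treatment is exactly
\begin{equation}\label{eq:C}
C=\max\Big\{1+\frac{\beta_M}{8},\ \frac{4}{2+\sqrt{4-\beta_M}}\Big\}<2 .
\end{equation}
The bound holds for each graphon separately and for any number of types. Its two branches come from sparse stars and dense cliques, the two shapes of \cite{ak}, and they cross at $\beta_M=8(\sqrt2-1)$. We also show that water-filling in one fixed order always attains half of the optimal gain. This yields an explicit design for large finite networks, where heterogeneous rationality leaves the stationary distribution without a closed form \cite{rajab}.

Section~\ref{sec:setup} states the model. Section~\ref{sec:adjoint} compares the adjoint of a graphon with that of its block average, and Section~\ref{sec:price} deduces \eqref{eq:C} and its sharpness. Section~\ref{sec:wf} treats water-filling and finite networks. Section~\ref{sec:num} gives a numerical counterexample to the conjecture, and Section~\ref{sec:concl} concludes.

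\section{Problem Setup}\label{sec:setup}

Agents are indexed by $x\in[0,1]$. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $\mathcal W_\rho$ is the set of graphons with $\iint W=\rho$. We write $(Wf)(x)=\int W(x,y)f(y)\,dy$, so that $D=W1$ is the degree. Relations between functions hold almost everywhere, and $z_+=\max\{z,0\}$.

\subsection{Logit Learning and the Adoption Gain}

An agent who hunts stag earns $1-\theta$ from each neighbor who does the same and $-\theta$ from each other neighbor. Hunting hare pays $0$. Let $\beta(x)$ be the rationality of agent $x$ and let $\sigma(z)=1/(1+e^{-z})$. In a steady state of logit learning \cite{wpv}, agent $x$ hunts stag with probability $a_\infty(x)$, where
\begin{equation}\label{eq:steady}
a_\infty=\sigma\big(\beta\,W(a_\infty-\theta)\big).
\end{equation}
The designer maximizes $J_1(W)=\int a_\infty$ over $\mathcal W_\rho$.

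\begin{assumption}\label{ass}
We have $0<\theta<1/2$, and $\beta$ is nondecreasing with $0<\beta(x)\le\beta_M<4$.
\end{assumption}

Monotonicity of $\beta$ is a labeling convention. The \emph{bimodal} profile equals $\beta_H$ on the humans $[0,\ell)$ and $\beta_M>\beta_H$ on the machines $[\ell,1]$. Set
\[
u=2a_\infty-1,\quad h=1-2\theta,\quad \alpha=\beta/4,\quad b=\beta_M/4 .
\]
Then \eqref{eq:steady} becomes
\begin{equation}\label{eq:fp}
u=\mathcal F_W(u):=\tanh\big(\alpha\,W(h+u)\big).
\end{equation}
The map $\mathcal F_W$ preserves order and is Lipschitz on $L^\infty$ with constant $\sup\alpha D\le b<1$. Hence $u$ is unique, and $f\le\mathcal F_W(f)$ implies $f\le u$. In particular, $0\le u<1$.

The empty network already has $J_1=1/2$, so ratios of $J_1$ say little about the quality of a design. We therefore use the \emph{gain}
\[
U(W):=\int u=2\Big(J_1(W)-\frac12\Big).
\]

\subsection{Block Averages}

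Let $\mathcal G$ be any sub-$\sigma$-algebra for which $\beta$ is measurable, and let $P$ be the conditional expectation given $\mathcal G$. The \emph{block average} $\bar W$ is the conditional expectation of $W$ given $\mathcal G\otimes\mathcal G$. It has the same density as $W$, and $\bar W=PWP$ as an operator. When $\mathcal G$ is generated by the partition into humans and machines, $\bar W$ is the type-aligned SBM with the same three block densities as $W$.

With $C$ as in \eqref{eq:C}, we write
\begin{equation}\label{eq:gamma}
\gamma:=C-1=\max\Big\{\frac b2,\ \frac{b}{(1+\sqrt{1-b})^2}\Big\}\in(0,1).
\end{equation}
The function $z\mapsto4z/(1+z)^2$ increases on $[0,1]$ and equals $b$ at the second entry of this maximum. Therefore
\begin{equation}\label{eq:two}
b\le2\gamma\qquad\text{and}\qquad b\le4\gamma/C^2 .
\end{equation}

\section{Comparison of Adjoint Equations}\label{sec:adjoint}

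The influence of an agent on total adoption is described by a linear adjoint equation \cite[Sec.~IV]{wpv}. This section bounds the influence that block averaging can remove.

\subsection{A Moment Inequality}

The constant $C$ comes from the following inequality, whose proof uses each condition in \eqref{eq:two}.

\begin{lemma}\label{lem:moment}
Let $X,X'$ be independent copies of a bounded nonnegative random variable. Let $c>0$ and $w=X-c$. Then
\[
b\,\E(XX'-Cc^2)_+\le\E w^2+\frac{(\E w)^2}{\gamma}.
\]
\end{lemma}

\begin{proof}
Put $w'=X'-c$, $\phi(w)=(w-\gamma|w|)/\sqrt{\gamma C}$, and
\[
\Gamma=\frac{w^2+w'^2}{2}+\frac{ww'}{\gamma}-\phi(w)\phi(w').
\]
Then $\E\Gamma=\E w^2+(\E w)^2/\gamma-(\E\phi(w))^2$. It thus suffices to prove $b(XX'-Cc^2)_+\le\Gamma$ pointwise. Note that
\begin{align}
XX'-Cc^2&=ww'+c(w+w')-\gamma c^2\notag\\
&\le ww'+\frac{(w+w')^2}{4\gamma}\label{eq:m1}\\
&=\frac{(w-w')^2}{4\gamma}+\frac C\gamma\,ww'.\label{eq:m2}
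\end{align}
There are three cases.
\begin{itemize}
\item If $w,w'\le0$, then $XX'\le c^2\le Cc^2$ and $\Gamma=(w-w')^2/2\ge0$.
\item If $ww'<0$, then $\Gamma=(w+w')^2/2\ge0$. The claim follows from \eqref{eq:m1} and $b\le2\gamma$.
\item If $w,w'\ge0$, then $\Gamma=(w-w')^2/2+4ww'/C\ge0$. The claim follows term by term from \eqref{eq:m2} and \eqref{eq:two}.
\end{itemize}
\end{proof}

\subsection{Averaging the Adjoint}

\begin{lemma}\label{lem:adjoint}
Let $t:[0,1]\to(0,b]$ be $\mathcal G$-measurable, and let $p,\bar p$ be the bounded solutions of
\begin{equation}\label{eq:adjoint}
p=1+W(tp),\qquad\bar p=1+\bar W(t\bar p).
\end{equation}
Then (i) $Pp\le C\bar p$, and (ii) $\int(p-1)\le C\int(\bar p-1)$.
\end{lemma}

\begin{proof}
The Neumann series show that $p,\bar p\ge1$ and that $\bar p$ is $\mathcal G$-measurable. Let $m=\int t\in(0,b]$, and let $\av{\cdot}$ denote the mean under the probability measure $d\nu=t\,dx/m$. Since $t$ is $\mathcal G$-measurable, $P$ is also the conditional expectation under $\nu$. Define
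\begin{gather*}
f=p-1,\qquad F=\av f,\qquad\bar F=\av{\bar p-1},\\
g=f-Pf,\qquad\Delta=\av{g_+},\qquad\Sigma=\av{f^2}-F^2 .
\end{gather*}

\emph{Step 1: proof of (i).} By \eqref{eq:adjoint}, $0\le f\le K:=m(1+F)$, so $g_+\le f\,(1-Pf/K)$. Since $\av{f\,Pf}=\av{(Pf)^2}\ge F^2$,
\begin{align*}
m\Delta&\le mF-\frac{F^2}{1+F}\\
&=2-m-(1-m)(1+F)-\frac1{1+F}\\
&\le2-m-2\sqrt{1-m}=\frac{m^2}{(1+\sqrt{1-m})^2}.
\end{align*}
With \eqref{eq:gamma} and $m\le b$, this gives
\begin{equation}\label{eq:Delta}
\Delta\le m\gamma/b,\qquad\delta:=m\Delta\le\gamma .
\end{equation}
Moreover, $W(tg)\le\int tg_+=\delta$, and hence
\[
Pp=1+\bar W(tPp)+PW(tg)\le1+\delta+\bar W(tPp).
\]
Iterating this inequality yields $Pp\le(1+\delta)\bar p$, which proves (i).

\emph{Step 2: the excess of $p$ over $C\bar p$.} Let
\[
T=\av{(p-C\bar p)_+},\qquad\varepsilon=(b-m)T .
\]
Step 1 and $\bar p\ge1$ give $C\bar p\ge Pp+\gamma-\delta$, so $T\le\av{(g+\delta-\gamma)_+}$. We use this in two ways. First, $T\le\Delta$, so \eqref{eq:Delta} gives $\varepsilon\le(b-m)m\gamma/b\le\gamma/4$. Second, $\av g=0$ implies $\delta\le\Delta=\av{|g|}/2$, and so $\delta^2\le\av{g^2}/4$. Using $(z-\gamma)_+\le z^2/(4\gamma)$ and $\av{g^2}\le\Sigma$, we obtain
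\[
T\le\frac{\av{g^2}+\delta^2}{4\gamma}\le\frac{5\Sigma}{16\gamma}\le\frac{5\Sigma}{8b}.
\]
Together, the two bounds give
\begin{equation}\label{eq:eps}
\varepsilon+\frac{\varepsilon^2}{\gamma}\le\frac54\,\varepsilon\le\Big(1-\frac mb\Big)\Sigma .
\end{equation}

\emph{Step 3: the bound $F+\varepsilon\le C\bar F$.} Put
\[
r=\frac{F+\varepsilon}{C},\qquad c=1+r,\qquad w=p-c=f-r,
\]
and let $Q=\av{w^2}+\av w^2/\gamma$. Then $Q\ge\Sigma$ and $\av w=\gamma r-\varepsilon$. Expanding $\av{fp}=F+\av{(w+r)^2}$ and applying \eqref{eq:eps},
\begin{align}
\av{fp}&=Cr(1+r)+Q-\varepsilon-\varepsilon^2/\gamma\notag\\
&\ge Cr(1+r)+\frac mb\,Q .\label{eq:low}
\end{align}
Let $q=m\iint W\,d\nu\,d\nu=m\iint\bar W\,d\nu\,d\nu<1$. By \eqref{eq:adjoint}, the bounds $0\le W\le1$, and Lemma~\ref{lem:moment},
\begin{align}
\av{fp}&=m\iint W(x,y)p(x)p(y)\,d\nu\,d\nu\notag\\
&\le qCc^2+m\iint\big(p(x)p(y)-Cc^2\big)_+d\nu\,d\nu\notag\\
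&\le qC(1+r)^2+\frac mb\,Q .\label{eq:up}
\end{align}
Comparing \eqref{eq:low} and \eqref{eq:up} gives $r\le q/(1-q)$.

The operator $R:\varphi\mapsto\varphi-\bar W(t\varphi)$ is self-adjoint and positive definite on $L^2(\nu)$, and $R\bar p=1$. The Cauchy--Schwarz inequality gives
\[
1\le\av{R1}\av{R^{-1}1}=(1-q)(1+\bar F).
\]
Hence $\bar F\ge q/(1-q)\ge r$, as required.

\emph{Step 4: proof of (ii).} Let $\psi=W(b-t)$, so that $0\le\psi\le b-m$ and $bD=Wt+\psi$. By the symmetry of $W$, we have $\int(p-1)=m\av{pD}$ and $\av{p\,Wt}=F$. Thus
\[
\frac bm\int(p-1)=F+\av{\psi p}.
\]
The same identity holds for $\bar W$ with $P\psi$ in place of $\psi$, and $\av{(P\psi)\bar p}=\av{\psi\bar p}$. Therefore
\begin{multline*}
\frac bm\Big(\int(p-1)-C\int(\bar p-1)\Big)\\
=F-C\bar F+\av{\psi\,(p-C\bar p)}\le F-C\bar F+\varepsilon\le0 .
\end{multline*}
\end{proof}

\section{The Price of Equal Treatment}\label{sec:price}

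We now return to the nonlinear problem. Linearizing the logit response at the steady state of $\bar W$ gives a system that is exact for $\bar W$ and is an upper bound for $W$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every graphon $W$ and each of its block averages $\bar W$ satisfy
\[
J_1(W)-\frac12\le C\Big(J_1(\bar W)-\frac12\Big),
\]
with $C$ given by \eqref{eq:C}. In particular, at every density, the best type-aligned SBM attains at least a fraction $1/C$ of the optimal gain.
\end{theorem}

\begin{proof}
Let $u$ and $\bar u$ solve \eqref{eq:fp} for $W$ and $\bar W$. Define the $\mathcal G$-measurable functions
\begin{gather*}
\bar\zeta=\alpha\bar W(h+\bar u)\ge0,\qquad t=\alpha\tanh'(\bar\zeta)\in(0,b],\\
e=\tanh\bar\zeta-\bar\zeta\tanh'(\bar\zeta).
\end{gather*}
Since $\tanh$ is concave on $[0,\infty)$, we have $e\ge0$ and
\[
u\le e+tW(h+u),\qquad\bar u=e+t\bar W(h+\bar u).
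\]
Let $p,\bar p$ solve \eqref{eq:adjoint} for this $t$. Multiply the inequality by $p$ and integrate. By the symmetry of $W$,
\[
\int pu\le\int ep+\int(p-1)(h+u).
\]
Rearranging, and repeating the computation for $\bar W$, gives
\begin{align*}
U(W)&\le\int e\,Pp+h\int(p-1),\\
U(\bar W)&=\int e\,\bar p+h\int(\bar p-1).
\end{align*}
The two parts of Lemma~\ref{lem:adjoint} now yield $U(W)\le C\,U(\bar W)$.
\end{proof}

The constant cannot be lowered, even when the SBM is chosen optimally instead of being set to $\bar W$.

\begin{theorem}\label{thm:sharp}
Fix $\beta_M\ne4$ and $0<\beta_H<\min\{\beta_M,4\}$. Let $0<C'<C$ if $\beta_M<4$, and let $C'>0$ be arbitrary if $\beta_M>4$. There exist $\ell,\rho\in(0,1)$, $\theta\in(0,1/2)$, and $W\in\mathcal W_\rho$ such that, for the bimodal profile,
\[
U(W)>C'\,U(V)\quad\text{for all type-aligned }V\in\mathcal W_\rho .
\]
All of these graphons satisfy $\sup\beta D<4$, so their steady states are unique.
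\end{theorem}

\begin{proof}
Fix $\rho\in(0,1)$ with $b\sqrt\rho<1$, and take $\ell\le1-\sqrt\rho$. In a type-aligned $V\in\mathcal W_\rho$, each machine has degree at most $d=\rho/(1-\ell)\le\sqrt\rho$. Hence
\[
\sup\alpha D\le\kappa:=\max\{\beta_H/4,\ b\sqrt\rho\}<1,
\]
and $u\le Lh$ with $L=\kappa/(1-\kappa)$. The common value $u_M$ of the machines satisfies $u_M\le bd(h+u_M)+b\ell Lh$, and $U(V)\le u_M+\ell Lh$. Thus, uniformly in $h$ and $V$,
\begin{equation}\label{eq:V}
\frac{U(V)}h\le\frac{b\rho}{1-b\rho}+O(\ell).
\end{equation}

Suppose that $W$ links only machines and that $b\sup D<1$. Then $u=O(h)$, and \eqref{eq:fp} reads $u=bW(h+u)+O(h^3)$. Therefore
\begin{equation}\label{eq:lin}
\lim_{h\to0}\frac{U(W)}h=\sum_{j\ge1}b^j\int W^j1 .
\end{equation}
We compare \eqref{eq:lin} with \eqref{eq:V} as $\ell\to0$ for two choices of $W$.

\emph{Clique.} Link all pairs in a set of machines of mass $\sqrt\rho$. Then \eqref{eq:lin} equals $b\rho/(1-b\sqrt\rho)$, so the limiting ratio is at least
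\[
\frac{1-b\rho}{1-b\sqrt\rho}.
\]
If $b<1$, the choice $\sqrt\rho=1/(1+\sqrt{1-b})$ makes this equal to $2/(1+\sqrt{1-b})$, the second branch of \eqref{eq:C}. If $b>1$, it diverges as $\sqrt\rho\uparrow1/b$.

\emph{Star.} For $b<1$, link a set of machines to all machines, choosing its mass so that the density is $\rho$. This mass is at least $\rho/2$. The first two terms of \eqref{eq:lin} give
\[
b\rho+b^2\int D^2\ge b\rho\Big(1+\frac b2(1-\ell)^2\Big).
\]
The limiting ratio is at least $(1+b/2)(1-b\rho)$, which tends to the first branch of \eqref{eq:C} as $\rho\to0$.
\end{proof}

\begin{remark}
The symmetrization step in the proof of \cite[Thm.~1]{wpv} would give Theorem~\ref{thm:main} with constant $1$. That step treats the fixed-point iterates of a relabeled graphon as equal to the original iterates, whereas they agree only after the same relabeling. Theorems~\ref{thm:main} and~\ref{thm:sharp} give the exact constant that the step requires.
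\end{remark}

\section{A Guarantee for Greedy Allocation}\label{sec:wf}

Theorem~\ref{thm:main} leaves a nonconvex search over block weights. We now show that one explicit allocation avoids this search at the cost of replacing $C$ by $2$. Define
\begin{equation}\label{eq:wf}
W^{\wf}(x,y)=\begin{cases}1&\beta(x)+\beta(y)>\lambda,\\ \omega&\beta(x)+\beta(y)=\lambda,\\ 0&\beta(x)+\beta(y)<\lambda,\end{cases}
\end{equation}
where $\lambda$ and $\omega\in[0,1]$ are chosen so that $W^{\wf}\in\mathcal W_\rho$. This design does not depend on $\theta$. For a bimodal profile it fills the machine-machine, human-machine, and human-human blocks in that order, which is the allocation used in the experiments of \cite{wpv}.

\subsection{Water-Filling Attains Half of the Optimum}

Let $\chi(\zeta)=\tanh(\zeta)/\zeta$, with $\chi(0)=1$. This function decreases on $[0,\infty)$.

\begin{lemma}\label{lem:scalar}
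Let $h,\alpha\in(0,1]$, $s\in[h,2]$, and $\zeta\in[0,\alpha s]$ be numbers. With $k=\min\{s,1\}$, $u=\tanh\zeta$, and $\chi=\chi(\zeta)$,
\[
h\chi+\frac12\Big(k\alpha\chi^2+\frac{u^2}{k\alpha}\Big)\le\tanh h+\tanh s .
\]
\end{lemma}

\begin{proof}
By continuity, assume $\zeta>0$. The left side is convex in $\alpha\in[\zeta/s,1]$, so it is at most $h\chi+\max\{B_1,B_2\}$, where
\[
B_1=\frac12\Big(k\chi^2+\frac{u^2}k\Big),\qquad B_2=\frac{\chi u}2\Big(\frac ks+\frac sk\Big).
\]
We use $\chi u\le B_1$, $0.76<\tanh1<0.8$, and $\tanh2>0.96$.

If $\zeta\ge1$, then $k=1$, $h\chi\le\tanh h$, and $\chi\le\min\{u,0.8\}$. Thus $B_1\le u^2$ and $B_2\le\frac54\chi u$ are both at most $u\le\tanh s$.

Now let $\zeta<1$, so that $\zeta\le k$. The function $h\mapsto h\chi-\tanh h$ is convex on $[0,k]$, zero at $0$, and nonnegative at $k$. We may therefore take $h=k$. Comparing power series shows $\operatorname{artanh}u\ge u/(1-u^2/3)$, that is, $\chi\le1-u^2/3$. Hence
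\begin{equation}\label{eq:32}
\chi+\frac{\chi^2+u^2}2\le\frac32-\frac{u^2}6+\frac{u^4}{18}\le\frac32<2\tanh1 .
\end{equation}

If $s\le1$, then $k=s$ and $B_2=\chi u\le B_1$. The function $s\chi+B_1-2\tanh s$ is convex in $s\in[\zeta,1]$. It equals $\chi u-u\le0$ at $s=\zeta$ and is negative at $s=1$ by \eqref{eq:32}.

If $s\ge1$, then $k=1$, and \eqref{eq:32} handles $B_1$. The function $\chi+B_2-\tanh1-\tanh s$ is convex in $s\in[1,2]$. It is negative at $s=1$ by \eqref{eq:32}. At $s=2$, we have $\chi+B_2\le\frac32+\frac u4<1.7<\tanh1+\tanh2$.
\end{proof}

Define the rationality-weighted density
\[
A(W)=\int\alpha D=\frac12\iint W(x,y)\big(\alpha(x)+\alpha(y)\big)\,dx\,dy .
\]
For $A\in[0,1)$, the function $z\mapsto z-A\tanh(h+z)$ is strictly increasing. Denote its unique zero by $\xi(A)$. Then $\xi(A)$ is nonnegative and increases with $A$.

\begin{theorem}\label{thm:wf}
Under Assumption~\ref{ass}, the following hold.

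(i) $U(W)\le2\,\xi(A(W))$ for every graphon $W$.

(ii) $U(W)\ge\xi(A(W))$ if $W$ is nondecreasing in each variable.

(iii) For every $\rho\in(0,1)$,
\[
U(W^{\wf})\ge\frac12\sup_{W\in\mathcal W_\rho}U(W).
\]
No constant larger than $1/2$ is valid for all bimodal instances that satisfy Assumption~\ref{ass}.
\end{theorem}

\begin{proof}
Write $U=U(W)$ and $A=A(W)$, and put $s=h+U\le2$ and $k=\min\{s,1\}$. Let $\zeta=\alpha W(h+u)\le\alpha s$ and $\tau=\alpha\chi(\zeta)$. Then \eqref{eq:fp} reads $u=\tau W(h+u)$, so
\begin{equation}\label{eq:edge}
U=\iint W(x,y)\,\tau(x)\big(h+u(y)\big)\,dx\,dy .
\end{equation}
Apply $\tau(x)u(y)\le k\tau(x)^2/2+u(y)^2/(2k)$. The symmetry of $W$, Lemma~\ref{lem:scalar}, and the concavity of $\tanh$ then give
\begin{align*}
U&\le\int D\Big(h\tau+\frac{k\tau^2}2+\frac{u^2}{2k}\Big)\\
&\le A(\tanh h+\tanh s)\le2A\tanh(h+U/2).
\end{align*}
Thus $U/2\le\xi(A)$, proving (i).

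If $W$ is nondecreasing in each variable, then $W\alpha$ and $u$ are nondecreasing. Since $\tau\ge\alpha\chi(s)$, \eqref{eq:edge} and Chebyshev's integral inequality give
\[
U\ge\chi(s)\int(W\alpha)(h+u)\ge\chi(s)As=A\tanh(h+U).
\]
This proves (ii).

The graphon \eqref{eq:wf} is nondecreasing in each variable, and it maximizes the linear functional $A$ over $\mathcal W_\rho$. So (i) and (ii) give the bound in (iii). For a bimodal profile, $W^{\wf}$ is type-aligned. Since $C\to2$ as $\beta_M\uparrow4$, the last claim follows from Theorem~\ref{thm:sharp}.
\end{proof}

\begin{remark}\label{rem:weak}
In the limit $\theta\uparrow1/2$, water-filling attains the better constant $C$. Indeed, Lemma~\ref{lem:moment} with $X=h+u$ and $c=h+U/C$ gives
\begin{align*}
hU+\int u^2&\le\int\alpha\,(h+u)\,W(h+u)\\
&\le ACc^2+\int u^2-\frac{U^2}C .
\end{align*}
Hence $U\le ChA/(1-A)$ for every graphon, while $\xi(A)/h\to A/(1-A)$ as $h\to0$.
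\end{remark}

\subsection{Finite Human-Machine Networks}

Consider $n$ agents with rationalities $0<\beta_1\le\dots\le\beta_n\le\beta_M<4$ on a simple graph with adjacency matrix $G$. Agent $i$ revises its action $a_i\in\{0,1\}$ at rate one and chooses $1$ with probability $\sigma\big(\frac{\beta_i}n\sum_jG_{ij}(a_j-\theta)\big)$. This Markov chain is irreducible. Let $U_n(G)$ be the stationary mean of $\frac1n\sum_i(2a_i-1)$.

Sort the pairs $\{i,j\}$ by decreasing $\beta_i+\beta_j$, breaking ties in favor of larger $i+j$ and then arbitrarily. Let $G^{\wf}$ consist of the first $N$ pairs.

\begin{theorem}\label{thm:finite}
In this setting, for $0<\theta<1/2$ and every graph $G$ with $N$ edges,
\[
U_n(G)\le2\,U_n(G^{\wf})+\frac7{n(1-b)^2}.
\]
\end{theorem}

\begin{proof}
Let $\eta=1/(n(1-b)^2)$. Identify vectors with step functions on $n$ equal intervals, and let $W_G$ be the step graphon of $G$. We first show that
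\begin{equation}\label{eq:mf}
|U_n(G)-U(W_G)|\le\eta,
\end{equation}
using a standard variance estimate for contracting spin systems (compare \cite{llp}). Let $Y_i=2a_i-1$ and $Z_i=\tanh\big(\frac{\alpha_i}n\sum_jG_{ij}(h+Y_j)\big)$. For $c\in[0,1]^n$, put $S_c=\frac1n\sum_ic_iY_i$, and let $v$ be the largest stationary variance of $S_c$ over all such $c$. Since $\tanh$ is $1$-Lipschitz, $\operatorname{Var}Z_i\le b^2v$.

The process $S_c$ has drift $\frac1n\sum_ic_iZ_i-S_c$. Its jumps have size at most $2/n$ and total rate at most $n$. Stationarity of $(S_c-\E S_c)^2$ therefore gives
\[
\operatorname{Var}S_c\le\operatorname{Cov}\Big(S_c,\frac1n\sum_ic_iZ_i\Big)+\frac2n\le bv+\frac2n ,
\]
so $v\le2/(n(1-b))$. Stationarity also gives $\E Y_i=\E Z_i$. Since $|\tanh''|\le1$, Taylor's theorem yields $\|\E Y-\mathcal F_{W_G}(\E Y)\|_\infty\le v/2$, and \eqref{eq:mf} follows by contraction.

If $\{i,j\}$ is an edge of $G^{\wf}$ and $i<i'\ne j$, then so is $\{i',j\}$. Form $G^+$ by adding a loop at each vertex of $G^{\wf}$ that has a neighbor of smaller index. Then $W_{G^+}$ is nondecreasing in each variable, and $A(W_{G^+})\ge A(W_G)$. The loops change the right side of \eqref{eq:fp} by at most $2/n$, so they change $U$ by at most $2\eta$. By Theorem~\ref{thm:wf} and \eqref{eq:mf},
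\[
U_n(G)\le2\,U(W_{G^+})+\eta\le2\big(U_n(G^{\wf})+3\eta\big)+\eta .
\]
\end{proof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} lists the price of equal treatment for several rationality bounds. At $\beta_M=2$, for example, block averaging always keeps at least $80\%$ of the gain.

\begin{table}[h]
\centering
\caption{The constant \eqref{eq:C} and the shape that approaches it.}
\label{tab}
\begin{tabular}{|c|cccccc|}
\hline
$\beta_M$&$1$&$2$&$3$&$8(\sqrt2-1)$&$3.75$&$3.99$\\
\hline
$C$&$9/8$&$5/4$&$11/8$&$\sqrt2$&$8/5$&$40/21$\\
shape&star&star&star&both&clique&clique\\
\hline
\end{tabular}
\end{table}

The examples of Theorem~\ref{thm:sharp} use limiting parameters, but a loss already occurs for the values in \cite[Table~I]{wpv}. Take $\theta=0.3$, $\ell=0.5$, $\beta_H=2$, $\beta_M=3.99$, and $\rho=0.1$, so that $h=0.4$.

In a type-aligned SBM of this density, all degrees are at most $0.2$. Then $\|u\|_\infty\le0.2\,(0.4+\|u\|_\infty)$, so $u\le0.1$ and $U\le0.5\int D=0.05$. Every such SBM has $J_1\le0.525$.

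Now take a clique on a set of machines of mass $\sqrt{0.1}$. Since $b\sqrt{0.1}>0.315$ and
\[
\tanh(0.315\cdot0.58)\ge0.1827-0.1827^3/3>0.18,
\]
the comparison property of \eqref{eq:fp} gives $u\ge0.18$ on the clique. Thus $U>0.0569$ and $J_1>0.528$. The clique improves the gain by more than $13\%$ over every type-aligned SBM, which disproves the conjecture of \cite{wpv}.

\section{Conclusions}\label{sec:concl}

We asked what a network designer loses by treating identical agents alike in a graphon stag hunt with a risk-dominant stag. When all rationality levels are at most $\beta_M<4$, the worst-case loss in adoption gain is exactly the factor \eqref{eq:C}, for any number of types. For $\beta_M>4$, the loss is unbounded over instances, even among networks with a unique steady state. Below that threshold, sorting pairs by total rationality secures half of the optimal gain, both for graphons and, up to a vanishing additive error, for finite networks.

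Two questions remain. We do not know whether water-filling attains the constant $C$ for every $\theta$, as it does in the limit of Remark~\ref{rem:weak}. Also, our extremal examples have $\theta$ close to $1/2$, and the sharp constant at a fixed $\theta$ is unknown.

\end{document}
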